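\documentclass{llncs}
\usepackage{amsmath,amssymb,fullpage,url}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EX}{\operatorname{EX}}
\newcommand{\mon}{\operatorname{mon}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rl}{\rightleftharpoons}

\begin{document}
\title{Reversible Molecular Computation of Maximum Likelihood Estimators and the Monotone Complexity of Their Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gopalkrishnan proposed a reversible reaction network whose equilibrium is the maximum likelihood distribution of a log-linear model. On data with zero counts this network can fail to start, and the known repair can be exponentially large. We ask how large a weakly reversible network has to be. The data enter linearly as initial concentrations, the answer is a continuous positive function of positive limiting concentrations, and the relative error must be bounded uniformly over all data for which the estimate exists.

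We show that the least size is polynomially equivalent, allowing for the bit length of the design matrix, to the monotone circuit complexity of deciding from the pattern of zeros whether the estimate exists. The upper bound is a new bimolecular, detailed balanced scheme that attains any positive relative error with a size independent of the error. For a fixed hierarchical model with $r$ states per variable, the least size is polynomial in $r$ if the model is decomposable, and $2^{\Omega(r^{1/4})}$ if it is not. For some binary graphical models it is doubly exponential in the number of nodes. We also give models on which our scheme has polynomial size, while every detailed balanced network that converts the data in place into the exact answer is exponentially large. The proofs use the recent persistence theorem for weakly reversible systems.
\end{abstract}

\section{Introduction}
A closed chemical system relaxes to a state of maximum entropy subject to its conservation laws. A log-linear model is fitted to data by maximizing entropy subject to the sufficient statistics. Gopalkrishnan~\cite{G} turned this coincidence into a scheme for molecular computation. His network for the maximum likelihood distribution has one species for each outcome, and one reversible reaction for each vector in a basis of the kernel of the design matrix. It is small, it needs no supply of fuel, and its answer depends on the rates only through equilibrium constants.

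The scheme has a difficulty with outcomes that have never been observed, which are common in large contingency tables. Henriksson, Am\'endola, Rodriguez and Yu~\cite{HARY} pointed out that a basis can leave steady states on the boundary, contrary to a claim in~\cite{G}. They proved that a Markov basis removes the difficulty. Markov bases can be very large, and this leaves open whether a reversible network can be both correct and small.

\medskip\noindent\textbf{The problem:} Consider the design matrix
$A=\left(\begin{smallmatrix}3&2&1&0\\0&1&2&3\end{smallmatrix}\right)$. One basis of its kernel gives the reactions
\[
X_1+X_3\rl 2X_2,\qquad X_2+X_4\rl 2X_3 .
\]
For the observed frequencies $u=(\frac12,0,0,\frac12)$, the maximum likelihood distribution is $(\frac14,\frac14,\frac14,\frac14)$. Yet no reaction can fire from $u$.

We could add a fixed trace of every species. But on the data $(1-\delta,0,0,\delta)$ the fitted probability of $X_4$ tends to $0$ with $\delta$. A fixed trace eventually swamps it, and the error in the logarithms of the fitted probabilities is then unbounded. So the network has to decide from the data whether to make the missing species, and how much of them to make. In this example the estimate exists exactly when the set of observed outcomes satisfies
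\[
X_2\vee X_3\vee(X_1\wedge X_4).
\]
Every design matrix $A$ has such a monotone Boolean function $\EX_A$. Write $\mon(A)$ for the least number of AND and OR gates that compute it. We wish to find the least size of a reversible network that fits the model with bounded relative error whenever the estimate exists. Any auxiliary species are allowed.

\medskip\noindent\textbf{Our contribution:} We show that $\mon(A)$ answers this question up to a polynomial. Let $n$ be the number of outcomes and $D$ the largest absolute value of a minor of $A$. Size is the number of species plus the number of reactions.

\begin{itemize}
\item In Definition~\ref{def:scheme} we turn any monotone circuit for $\EX_A$ into a reversible bimolecular network. The circuit borrows a little of the data and uses it to seed the missing species. The smallest circuit gives size $O(\mon(A)+n^2\log 2D)$.

\item Theorem~\ref{thm:upper} shows that, for every $\varepsilon\in(0,1]$, one choice of equilibrium constants makes this network converge to within a factor $e^{\pm\varepsilon}$ of every fitted probability. This holds on all data for which the estimate exists, however small those probabilities are.

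\item Theorem~\ref{thm:lower} is the converse. Every weakly reversible network of size $s$ with bounded relative error satisfies $\mon(A)\le s^3+(s+1)n$. The network may use any rates, any nonnegative linear encoding of the data, and any continuous positive readout of positive output concentrations (Definition~\ref{def:est}).

\item Theorem~\ref{thm:hier} classifies hierarchical models in this setting. With a fixed interaction structure and $r$ states per variable, polynomial size is possible if and only if the model is decomposable. Without three-way interaction, $r\times r\times2$ tables have networks of polynomial size, while $r\times r\times3$ tables need size $2^{\Omega(r^{1/4})}$. In contrast, irreversible networks of size $4n$ always suffice.

\item Theorem~\ref{thm:exact} shows that the error in our scheme cannot in general be removed cheaply. For a family of log-polynomial models our scheme has polynomial size. Any detailed balanced network that takes the data and returns the exact answer in the same species, with auxiliary species started at fixed concentrations, needs $3^{n/4}$ reactions.
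\end{itemize}

We use two recent results, both available as preprints: persistence of weakly reversible systems (Theorem~\ref{thm:pers}) and a monotone circuit lower bound for matching (Theorem~\ref{thm:rao}).

\section{Existence of Maximum Likelihood Estimators in toric models}
We write $[n]=\{1,\dots,n\}$ and $\one=(1,\dots,1)$. Logarithms, exponentials and products of vectors are taken coordinatewise, a dot denotes the inner product, and $\|\cdot\|$ is the maximum norm.

\begin{definition}[Toric Model]
A \textbf{design matrix} is an integer matrix $A$ with $n$ columns whose row space $L\subseteq\R^n$ contains $\one$. The elements of $[n]$ are \textbf{cells}. The \textbf{toric model} of $A$ is
\[
\mathcal M=\{p\in\R^n_{>0}\mid \one\cdot p=1,\ \log p\in L\}.
\]
A \textbf{data vector} is a rational vector $u\ge0$ with $\one\cdot u=1$. An \textbf{obstruction} for $T\subseteq[n]$ is a nonzero $\phi\in L$ with $\phi\ge0$ that vanishes on $T$. We put $\EX_A(T)=1$ if $T$ has no obstruction, and $\EX_A(T)=0$ otherwise. A data vector $u$ is \textbf{admissible} iff $\EX_A(\supp u)=1$.
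\end{definition}

The following facts go back to Birch and Haberman; see~\cite{EFRS,FR}.

\begin{theorem}\label{thm:birch}
The likelihood $\prod_jp_j^{u_j}$ attains a maximum on $\mathcal M$ iff $u$ is admissible. In that case the \textbf{maximum likelihood distribution} $\hat p(u)$ is the unique $p\in\mathcal M$ with $Ap=Au$.
\end{theorem}

The function $\EX_A$ is monotone in the $n$ bits that describe $T$. A \textbf{monotone circuit} has AND and OR gates with two inputs each, and $\mon(A)$ is the least number of gates in such a circuit for $\EX_A$. Since $\EX_A$ is not constant, constant inputs can always be eliminated at no cost.

\subsection{Two estimates that are uniform in the data}
A nonzero vector of a subspace is \textbf{elementary} iff its support is minimal. Every vector $v$ of a subspace of $\R^n$ is a sum of at most $n$ elementary vectors that \textbf{conform} to $v$, meaning that each of their nonzero entries has the sign of the corresponding entry of $v$~\cite{Rock}. By Cramer's rule, an elementary vector of $L$ or of $\ker A$ is a positive multiple of an integer vector of norm at most $D$.

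The first part of the next lemma bounds all probabilities from below in terms of those on a set with no obstruction. The second bounds the effect of a relative error in the mass balance. Its proof is a proximity argument of a kind familiar from integer programming~\cite{CGST}.

\begin{lemma}\label{lem:est}
Let $x\in\R^n_{>0}$ satisfy $\log x\in L$.
\begin{enumerate}
\item Suppose that $x\le\one$, that $\EX_A(T)=1$, and that $x_j\ge\gamma>0$ for all $j\in T$. Then $x_j\ge\gamma^{nD}$ for all $j\in[n]$.
\item Suppose that $u$ is admissible and $A(xe^c)=Au$ for some $c\in\R^n$. Then $\|\log x-\log\hat p(u)\|\le(nD+1)\|c\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Write $-\log x$ as a sum of at most $n$ nonnegative elementary vectors of $L$. None of them is an obstruction for $T$. So each has a nonzero entry in $T$, and that entry is at most $\log(1/\gamma)$. All its entries are then at most $D\log(1/\gamma)$. Summing gives the claim.

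2. Put $\phi=\log x-\log\hat p(u)\in L$ and $v=xe^c-\hat p(u)\in\ker A$. For each $i$, the numbers $v_i$ and $\phi_i+c_i$ have the same sign. Fix $j$. If $v_j=0$ then $|\phi_j|\le\|c\|$. Otherwise choose an integer vector $g\in\ker A$ that conforms to $v$, with $g_j\ne0$ and $\|g\|\le D$. Every term $g_i(\phi_i+c_i)$ is nonnegative, and $g\cdot\phi=0$. Hence
\[
|\phi_j+c_j|\le g\cdot(\phi+c)=g\cdot c\le nD\|c\|,
\]
and the claim follows.\qed
\end{proof}

\subsection{Monotone complexity of hierarchical models}
Let $\Gamma$ be a simplicial complex whose vertices are variables with finitely many states. In the \textbf{hierarchical model} of $\Gamma$, the cells are the joint states. The space $L$ is spanned by the functions that depend only on the variables in one face of $\Gamma$. We use the usual $0/1$ design matrix, so $\log D=O(n\log n)$. The model is \textbf{graphical} iff $\Gamma$ is the clique complex of a graph, and \textbf{decomposable} iff that graph is also chordal. The boundary of a triangle gives the model of \textbf{no three-way interaction}, in which $L$ consists of the tables $\alpha_{ab}+\beta_{al}+\gamma_{bl}$.

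We first show that three layers suffice to express a general linear feasibility problem. De Loera and Onn~\cite{DO} proved universality theorems for tables of this format. We need an embedding in which no two-way margin vanishes, because a vanishing margin already gives an obstruction. To get one, we shift all quantities into a fixed linear order, a device borrowed from Shor~\cite{Shor}.

\begin{lemma}\label{lem:univ}
For $q\in[Q]$ let $I_q,J_q$ be disjoint nonempty subsets of $[M]$, and put
\[
K=\Big\{\xi\in\R^M_{\ge0}\ \Big|\ \sum_{i\in I_q}\xi_i=\sum_{i\in J_q}\xi_i\text{ for all }q\Big\}.
\]
For some $r=O\big(M+\sum_q(|I_q|+|J_q|)\big)$, the $r\times r\times3$ model of no three-way interaction has a set of cells $T_0$ and distinct cells $c_1,\dots,c_M$ with the following property. For every $U\subseteq[M]$, the set $T_0\cup\{c_i\mid i\in U\}$ has an obstruction iff some nonzero $\xi\in K$ vanishes on $U$.
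\end{lemma}
\begin{proof}
\emph{Obstructions as planar configurations.} Let $\mathbf P=(x_a,y_a)_{a\in[r]}$ be a list of points in the plane. Put $\beta_a=(0,x_a,x_a+y_a)$ and
\[
\phi^{\mathbf P}_{abl}=(\beta_a-\beta_b)_l-\min_{l'}(\beta_a-\beta_b)_{l'} .
\]
This is a nonnegative element of $L$, and it is zero iff all the points coincide. Its zero set $Z(\mathbf P)$ contains every cell $(a,a,l)$, and at least one cell $(a,b,l)$ for each pair $(a,b)$.

Suppose that $\phi=\alpha'_{ab}+\beta'_{al}+\gamma'_{bl}$ is nonnegative and vanishes on $Z(\mathbf P)$. By changing $\alpha'$ we may assume $\beta'_{a1}=0$. The cells $(b,b,l)$ give $\gamma'_{bl}=-\alpha'_{bb}-\beta'_{bl}$. Since also $\min_l\phi_{abl}=0$, we get $\phi=\phi^{\mathbf P'}$ for some list $\mathbf P'$.

Say that $\mathbf P'$ \emph{respects} $\mathbf P$ iff every inequality of the form $x_a\le x_b$, $y_a\le y_b$ or $x_a+y_a\le x_b+y_b$ that holds in $\mathbf P$ also holds in $\mathbf P'$. We claim that $\phi^{\mathbf P'}$ vanishes on $Z(\mathbf P)$ iff $\mathbf P'$ respects $\mathbf P$. Using both $(a,b)$ and $(b,a)$, the first condition says that minimal entries of $\beta_a-\beta_b$ stay minimal and maximal entries stay maximal. In any weak inequality between two of three numbers, the smaller is minimal or the larger is maximal. So the condition says that all weak inequalities between entries of $\beta_a-\beta_b$ are preserved. The differences of these entries are the differences in $x$, in $y$ and in $x+y$. This proves the claim.

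\emph{An ordered family of linear forms.} Put $\xi_0=\xi_1+\dots+\xi_M$. Regard this as equation $q=0$, with $I_0=\{0\}$ and $J_0=[M]$. Define
\[
\tau_e=2^e\xi_0\quad(0\le e\le M+Q+1),\qquad \omega_i=\tau_i+\xi_i\quad(0\le i\le M).
\]
Let $\mathcal F$ consist of $0$, these forms, and, for $0\le q\le Q$, all partial sums from left to right of
\begin{equation}\label{eq:sums}
\tau_{M+1+q}+\sum_{i\in I_q}\omega_i+\sum_{i\in J_q}\tau_i
\qquad\text{and}\qquad
\tau_{M+1+q}+\sum_{i\in J_q}\omega_i+\sum_{i\in I_q}\tau_i .
\end{equation}
The \emph{recorded additions} are the identities $\tau_e+\tau_e=\tau_{e+1}$ and the single steps of these sums.

The \emph{height} $h$ of a form is the sum of $2^e$ over the subscripts $e$ of its terms. On $K$, a form of height $h$ lies between $h\xi_0$ and $(h+1)\xi_0$. By uniqueness of binary expansions, heights coincide only for the pairs $\tau_i\le\omega_i$, and for the two complete sums in~\eqref{eq:sums}, which are equal on $K$. So for all $f,g\in\mathcal F$, either $f\le g$ on all of $K$ or $g\le f$ on all of $K$.

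\emph{The table.} For $\xi\in K$, let $\mathbf P(\xi)$ list the points $(f,0)$ and $(0,f)$ for $f\in\mathcal F$, and the point $(f,g)$ for each recorded addition $f+g$, all evaluated at $\xi$. The number $r$ of points is as claimed. For each point, $x$, $y$ and $x+y$ are forms in $\mathcal F$.

Fix $\xi^*$ in the relative interior of $K$. If $f\ge g$ on $K$ with equality at $\xi^*$, then $f=g$ on $K$. Hence every $\mathbf P(\xi)$ respects $\mathbf P(\xi^*)$. Let $T_0=Z(\mathbf P(\xi^*))$. Let $c_i=(a,b,2)$, where $a$ labels $(\omega_i,0)$ and $b$ labels $(\tau_i,0)$. The value of $\phi^{\mathbf P(\xi)}$ at $c_i$ is $\xi_i$. So a nonzero $\xi\in K$ that vanishes on $U$ gives the required obstruction.

Conversely, an obstruction has the form $\phi^{\mathbf P'}$, where $\mathbf P'$ respects $\mathbf P(\xi^*)$. In particular, equalities in $x$, in $y$ and in $x+y$ are preserved. Translate $\mathbf P'$ so that the points labelled $(0,0)$ are at the origin. The point labelled $(f,0)$ is then at $(v(f),0)$ for some number $v(f)$. It follows that the point labelled $(0,f)$ is at $(0,v(f))$, and that the point labelled $(f,g)$ is at $(v(f),v(g))$. Thus $v(f+g)=v(f)+v(g)$ for recorded additions, and $v(f)\le v(g)$ whenever $f\le g$ on $K$.

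Put $\xi'_i=v(\omega_i)-v(\tau_i)\ge0$. Comparing the two sums in~\eqref{eq:sums} shows that $\xi'$ satisfies equations $0,\dots,Q$. For $i\in[M]$, the value of the obstruction at $c_i$ is $\xi'_i$, so $\xi'$ vanishes on $U$. Finally, $\omega_0=\tau_1$ gives $\xi'_0=v(\tau_0)$. If $\xi'_1=\dots=\xi'_M=0$, then $v$ vanishes on every $\tau_e$ and $\omega_i$, and hence on $\mathcal F$. All points of $\mathbf P'$ would then coincide, which is impossible for an obstruction.\qed
\end{proof}

The next lemma transfers lower bounds from one model to another.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item In a hierarchical model, $\mon$ does not decrease when the numbers of states increase.
\item Let $F\ne\emptyset$ be the zero set of a nonnegative $\psi\in L$. Let $A_F$ consist of the columns of $A$ in $F$, and let $c=\dim\{\phi\in L\mid\phi|_F=0\}$. Then $\mon(A_F)\le n^c(\mon(A)+1)$.
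\end{enumerate}
\end{lemma}
\begin{proof}
1. We use the collapsing operation of~\cite{EFRS}. Let $\pi$ map the larger table onto the smaller one by a surjection on the states of each variable. An obstruction for $T$ pulls back to an obstruction for $\pi^{-1}(T)$. Conversely, given an obstruction $\phi$ for $\pi^{-1}(T)$, choose sections of the surjections whose product $\sigma$ passes through a cell where $\phi\ne0$. Then $\phi\circ\sigma$ is an obstruction for $T$. So a circuit for the smaller table is obtained by identifying inputs of a circuit for the larger one.

2. Call $T_1\subseteq[n]$ a \emph{completion} iff $|T_1|=c$ and no nonzero element of $L$ vanishes on $F\cup T_1$. It suffices to show, for $T\subseteq F$, that
\[
\EX_{A_F}(T)=\bigwedge_{\text{completions }T_1}\EX_A(T\cup T_1).
\]
An obstruction for $T\cup T_1$ is nonzero on $F$, so it restricts to an obstruction for $T$ in $A_F$. Conversely, let $\chi$ be an obstruction for $T$ in $A_F$. The polyhedron $\{\phi\in L\mid\phi\ge0,\ \phi|_F=\chi\}$ is nonempty, because we can add a large multiple of $\psi$ to any extension of $\chi$. It contains no line, so it has a vertex. At the vertex, $c$ of the constraints $\phi_j\ge0$ are tight and linearly independent on $\{\phi\in L\mid\phi|_F=0\}$. Their indices form a completion $T_1$, and the vertex is an obstruction for $T\cup T_1$.\qed
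\end{proof}

The following bound is due to Rao~\cite{Rao}. It improves the bounds of Razborov~\cite{Raz} and of Cavalar et al.~\cite{CGRSS}.

\begin{theorem}\label{thm:rao}
Monotone circuits that decide whether a subgraph of $K_{k,k}$ has a perfect matching have size $2^{\Omega(\sqrt k)}$.
\end{theorem}

\begin{theorem}\label{thm:mon}
\begin{enumerate}
\item For the model of no three-way interaction, $\mon(A)=O(r^3)$ on $r\times r\times2$ tables, and $\mon(A)\ge2^{\Omega(r^{1/4})}$ on $r\times r\times3$ tables.
\item Fix $\Gamma$ and give every variable $r$ states. If the model is decomposable then $\mon(A)=O(n)$. Otherwise $\mon(A)\ge2^{\Omega(r^{1/4})}$.
\item For every even $V\ge6$, some graphical model on $V$ binary variables has $\mon(A)\ge2^{\Omega(2^{V/8})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. With two layers, $\phi\in L$ iff $\phi_{ab2}-\phi_{ab1}$ has the form $\gamma_b-\beta_a$. If $T$ misses both cells over some pair $(a,b)$, the indicator of these two cells is an obstruction. Otherwise, form a directed graph on the rows and columns, with an arc $a\to b$ if $(a,b,1)\in T$ and an arc $b\to a$ if $(a,b,2)\in T$. An obstruction exists iff some nonconstant function $(\beta,\gamma)$ on the vertices is nondecreasing along all arcs. This happens iff the graph is not strongly connected. Transitive closure has monotone circuits of size $O(r^3)$.

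With three layers, fix $k\ge2$ and apply Lemma~\ref{lem:univ} to the following equations in nonnegative unknowns, where $a,b\in[k]$:
\begin{gather*}
t_1=t_2=\dots=t_{k-1},\qquad \sum_a\alpha_a+\sum_b\beta_b=t_1+\dots+t_{k-1},\\
\mu_{ab}+\mu'_{ab}=t_1,\qquad \alpha_a+\beta_b+\mu_{ab}=t_1+\sigma_{ab}.
\end{gather*}
Given a subgraph of $K_{k,k}$, require $\mu_{ab}=0$ on its edges. If it has a perfect matching, summing the last equation over the matching gives $(k-1)t_1\ge kt_1$. Then $t_1=0$, and all the unknowns vanish. If it has none, K\H onig's theorem gives a vertex cover of size $k-1$. Taking $(\alpha,\beta)$ to be its indicator, $t_1=1$, and $\mu_{ab}=1$ on non-edges gives a nonzero solution.

So perfect matching is obtained from $\EX_A$ by fixing inputs, with $r=O(k^2)$. The bound for all $r$ follows from Theorem~\ref{thm:rao} and Lemma~\ref{lem:transfer}.1.

2. In a decomposable model the estimate exists iff all clique margins are positive~\cite{Lau}. This is an AND of ORs of total size $O(n)$.

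Suppose the model is not decomposable. If $\Gamma$ is not a clique complex, a minimal non-face with at least three vertices induces the boundary of a simplex. Otherwise $\Gamma$ has an induced cycle of length at least four. Giving all other variables one state leaves the model of this induced subcomplex. By Lemma~\ref{lem:transfer}.1, it suffices to treat these two complexes with at most $r$ states per variable.

For the boundary of a simplex with $k\ge3$ vertices, use the states $(r,r,3,2,\dots,2)$ and call the row space $L_k$. The case $k=3$ is part~1. For $k>3$, consider the elements of $L_k$ that vanish wherever the last variable is $2$. Their restrictions to the cells where it is $1$ are exactly the elements of $L_{k-1}$. So fixing inputs reduces $k$ to $k-1$.

For a cycle $a,l_1,\dots,l_k,b$ with $k\ge2$, give $a$ and $b$ each $r$ states, and give each $l_i$ three states. The set $F=\{l_1=\dots=l_k\}$ is the zero set of $\psi=\#\{i\mid l_i\ne l_{i+1}\}\in L$. The matrix $A_F$ defines the $r\times r\times3$ model of part~1. For $\phi\in L$, the difference $\phi(a,l,b)-\phi(a,l_1\one,b)$ does not depend on $a$, and $\phi(a,l,b)-\phi(a,l_k\one,b)$ does not depend on $b$. So if $\phi$ vanishes on $F$, it depends only on $l$. Lemma~\ref{lem:transfer}.2 applies with $c\le3^k$, and loses only a factor polynomial in $r$.

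3. By the last paragraph and Lemma~\ref{lem:transfer}.1, the four-cycle with states $(2^h,4,4,2^h)$ has $\mon(A)\ge2^{\Omega(2^{h/4})}$. Split each variable into a clique of binary variables, as in~\cite{KRS}, and join adjacent cliques completely. This gives the same model on $V=2h+4$ binary variables.\qed
\end{proof}

\section{Reaction Networks}
Subsection~\ref{sec:review} collects the known results that we use. Subsection~\ref{sec:uniform} proves a bound on steady states that is uniform in the initial condition.

\subsection{Brief review of Reaction Network Theory}\label{sec:review}
\begin{definition}[Reaction System]
A \textbf{reaction system} consists of a finite set $S$ of species, a finite set $\mathcal R$ of reactions $y\to y'$ with $y,y'\in\mathbb Z^S_{\ge0}$, and rates $k_{y\to y'}>0$. Its \textbf{mass-action equations} are
\[
\dot z=f(z):=\sum_{y\to y'\in\mathcal R}k_{y\to y'}\,z^y\,(y'-y),\qquad z^y:=\prod_{i\in S}z_i^{y_i}.
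\]
Its \textbf{size} is $|S|+|\mathcal R|$. Its \textbf{stoichiometric subspace} $H$ is the span of the vectors $y'-y$. The system is
\begin{enumerate}
\item \textbf{weakly reversible} iff every reaction lies on a directed cycle of reactions;
\item \textbf{detailed balanced} iff the reactions come in pairs $y\rl y'$ and some $z>0$, called a \textbf{point of detailed balance}, satisfies $k_{y\to y'}z^y=k_{y'\to y}z^{y'}$ for every pair;
\item \textbf{bimolecular} iff each side of each reaction has at most two molecules.
\end{enumerate}
The \textbf{equilibrium constant} of $y\rl y'$ is $k_{y\to y'}/k_{y'\to y}$.
\end{definition}

Call $Z\subseteq S$ \textbf{closed} iff $\supp y\subseteq Z$ implies $\supp y'\subseteq Z$ for every reaction $y\to y'$. Closed sets are the complements of siphons. Let $\cl(Z)$ be the smallest closed set that contains $Z$. A theorem of Vol'pert~\cite{Vol} says that every solution with $z(0)\ge0$ stays nonnegative and, as long as it exists, satisfies
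\begin{equation}\label{eq:volpert}
\supp z(t)=\cl(\supp z(0))\qquad\text{for }t>0 .
\end{equation}
To \textbf{restrict} a system to a closed set $Z$, delete the other species and all reactions that have one of them as a reactant. This does not change solutions that start with support in $Z$. It preserves weak reversibility and detailed balance.

\begin{theorem}[Persistence and Global Attraction]\label{thm:pers}
Let $z(t)$ be a solution of a weakly reversible reaction system with $z(0)>0$.
\begin{enumerate}
\item The solution exists for all $t\ge0$ and stays in a compact subset of $\R^S_{>0}$.
\item If the system is detailed balanced, then $z(t)$ converges to a point of detailed balance in $z(0)+H$.
\end{enumerate}
\end{theorem}

Part~1 is proved in~\cite{OAI}; see also~\cite[Theorem~3.1]{LNWH}. Part~2 follows from part~1 and the theory of Horn and Jackson~\cite{HJ}; see~\cite[Theorem~1.1]{LNWH}, and~\cite{Cra} for Craciun's earlier approach.

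\subsection{A Uniform Bound on Steady States}\label{sec:uniform}
The compact set in Theorem~\ref{thm:pers} depends on the initial condition. We will let the data approach the boundary of the simplex, so we need more. The first half of the next proof is the usual dominant-monomial argument for weakly reversible networks~\cite{And,GMS}.

\begin{lemma}\label{lem:steady}
Fix a weakly reversible reaction system and $\Lambda\ge1$. There is $\Lambda'$ with the following property. If $z>0$ is a steady state and $v\in(z+H)\cap[0,\Lambda]^S$, then $z_i\le\Lambda'$ for all $i$, and $z_i\ge1/\Lambda'$ whenever $v_i\ge1/\Lambda$.
\end{lemma}
\begin{proof}
Let $c(z)$ be the orthogonal projection of $\log z$ onto $H$. We first show that $c(z)$ is bounded on the positive steady states. Otherwise, along some sequence of them, $\|c(z)\|\to\infty$ and $c(z)/\|c(z)\|\to w\in H\setminus\{0\}$. Call a reaction \emph{rising} or \emph{falling} according as $w\cdot(y'-y)$ is positive or negative. Some reaction is rising or falling.

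Given a rising reaction $y\to y'$, follow a path of reactions from $y'$ back to $y$. The first falling reaction $\tilde y\to\tilde y'$ on this path has $w\cdot\tilde y\ge w\cdot y'>w\cdot y$. Since $\tilde y-y\in H$,
\[
z^{\tilde y}/z^y=\exp\big((\tilde y-y)\cdot c(z)\big)\to\infty .
\]
So $w\cdot f(z)$ has a negative term, and each of its positive terms is negligible compared with some negative term. Eventually $w\cdot f(z)<0$, which contradicts $f(z)=0$.

Now $z-v\in H$, and $\log z-c(z)$ is orthogonal to $H$. Writing $c=c(z)$, we get
\[
\sum_{i\in S}(z_i-v_i)(\log z_i-c_i)=0 .
\]
A term is negative only if $z_i$ lies between $v_i$ and $e^{c_i}$. If $v_i\le z_i\le e^{c_i}$, its absolute value is at most $z_i(c_i-\log z_i)\le e^{c_i}$. If $e^{c_i}\le z_i\le v_i$, its absolute value is at most $\Lambda(\log\Lambda+|c_i|)$. So the terms are uniformly bounded below. As they sum to zero, they are also uniformly bounded above. But the $i$th term tends to $+\infty$ if $z_i\to\infty$, and also if $z_i\to0$ while $v_i\ge1/\Lambda$.\qed
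\end{proof}

\section{Main Result}
We first say what it means for a reaction system to fit a model.

\begin{definition}[Molecular Estimator]\label{def:est}
A \textbf{molecular estimator} for $A$ with \textbf{error} $\varepsilon\in[0,\infty)$ consists of a reaction system, an encoding matrix $E\in\R^{S\times n}_{\ge0}$, a set $O\subseteq S$ of output species, and a continuous readout $\rho:\R^O_{>0}\to\R^n_{>0}$. We require that, for every admissible $u$, the solution with $z(0)=Eu$ converges, its limit $z(\infty)$ is positive on $O$, and
\[
\|\log\rho(z(\infty)|_O)-\log\hat p(u)\|\le\varepsilon .
\]
\end{definition}

Nothing is required when the estimate does not exist. Since $\one\cdot u=1$, the encoding can include fixed initial amounts of any species. The outputs may be the fitted probabilities, or the multiplicative parameters $\theta$ of the model, or numerators and denominators of either.

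We now describe our scheme. Write $b=b^+-b^-$ for the splitting of a vector into its positive and negative parts, and put $|y|=\sum_jy_j$.

\begin{definition}\label{def:scheme}
Fix a design matrix $A$, a monotone circuit $\mathcal C$ for $\EX_A$ without constants, a basis $B$ of $\ker A$ consisting of integer vectors of norm at most $D$, and $\kappa\in(0,\frac12]$. The reaction system $\mathcal S(A,\mathcal C,\kappa)$ has species $X_1,\dots,X_n$, which also stand for the inputs of $\mathcal C$, and the following further species and reactions.
\begin{enumerate}
\item \textbf{Testing.} For each gate of $\mathcal C$, in topological order, take a new species $G$. Let $P,P'$ be the species of its inputs. An AND gate has the reaction $P+P'\rl G$. An OR gate has two new \textbf{waste} species $W,W'$ and the reactions
\[
2P\rl G+W,\qquad 2P'\rl G+W'.
\]
\item \textbf{Attenuation.} Let $G_0$ be the species of the output of $\mathcal C$, and let $d=\lceil\log_2(2nD)\rceil$. For $i=1,\dots,d$, take a new species $G_i$ and the reaction $2G_{i-1}\rl G_i$.
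\item \textbf{Seeding.} For each $j\in[n]$, take a new waste species $W_j$ and the reaction $2G_d\rl X_j+W_j$.
\item \textbf{Assembly.} Write $C_{e_j}=X_j$ for the $j$th unit vector $e_j$. For each $b\in B$, build species $C_{b^+}$ and $C_{b^-}$ by doubling and adding. This takes $O(n\log2D)$ reactions $C_y+C_{y'}\rl C_{y+y'}$, each with a new species on its right side.
\item \textbf{Exchange.} For each $b\in B$, take the reaction $C_{b^+}\rl C_{b^-}$.
\end{enumerate}
The equilibrium constants are $\kappa$ in steps 1--4 and $1$ in step~5. The rates are otherwise arbitrary.
\end{definition}

Steps 4 and 5 are a bimolecular form of the network in~\cite{G}. Steps 1 to 3 are new. Attenuation keeps the seeds small compared with the smallest fitted probability, although that probability is not known in advance. We count $G_1,\dots,G_d$ as AND gates with equal inputs.

\begin{lemma}\label{lem:conv}
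The system $\mathcal S(A,\mathcal C,\kappa)$ is detailed balanced. Start it with the species $X_j$ at an admissible data vector $u$ and all other species at $0$. Then it converges to a point of detailed balance, all of whose coordinates are at most $1$.
\end{lemma}
\begin{proof}
Consider a linear relation among the vectors of the forward reactions. The waste coordinates show that the OR and seeding reactions have coefficient $0$. The coordinates of the AND gates, read from last to first, show the same for the rest of steps 1--3. The linear map $C_y\mapsto y$ sends assembly vectors to $0$ and exchange vectors to the independent vectors $-b$. So the exchange reactions have coefficient $0$. The coordinates of the assembled species, read from last to first, deal with step~4. The vectors are therefore independent. The equations of detailed balance are linear in $\log z$, with these vectors as rows, so they have a solution.

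Give mass $1$ to the species $X_j$ and to the OR gates. Give each AND gate and each assembled species the total mass of its two reactants. Give each waste species the mass that balances its reaction. All masses are at least $1$. Exchange also conserves mass, because $\one\in L$ gives $|b^+|=|b^-|$. The total mass is $1$, so every concentration is at most $1$.

The set $\cl(\supp z(0))$ contains every gate that is true on $\supp u$. Since $u$ is admissible, it contains $G_0$, hence $G_d$, and hence every $X_j$. It then contains all species. By~\eqref{eq:volpert} the solution is positive for $t>0$, and Theorem~\ref{thm:pers}.2 applies.\qed
\end{proof}

\begin{theorem}[The scheme computes the Maximum Likelihood Distribution to any relative error]\label{thm:upper}
The system $\mathcal S(A,\mathcal C,\kappa)$ is bimolecular and detailed balanced. It has size $O(|\mathcal C|+n^2\log2D)$, where $|\mathcal C|$ is the number of gates. Let $N$ be its number of reversible pairs, let $0<\varepsilon\le1$, and put
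\[
\eta=\frac{\varepsilon}{8NnD},\qquad\kappa=\frac{\eta^2}{2}.
\]
Let $x(t)$ be the concentrations of $X_1,\dots,X_n$. For every admissible $u$, the solution with $x(0)=u$ and all other species initially absent satisfies
\[
e^{-\varepsilon}\hat p_j(u)\le x_j(\infty)\le e^{\varepsilon}\hat p_j(u)\qquad\text{for all }j\in[n].
\]
\end{theorem}
\begin{proof}
The size is read off from Definition~\ref{def:scheme}. Let $z$ be the limit given by Lemma~\ref{lem:conv}, and let $x=x(\infty)$. Write $z-z(0)$ as a linear combination of the forward reaction vectors, and call the coefficients \emph{extents}.

\emph{The limit is log-linear.} Detailed balance in step~4 gives $z_{C_y}=\kappa^{|y|-1}x^y$. Step~5 then gives $x^{b^+}=x^{b^-}$ for all $b\in B$. Hence $\log x\in L$.

\emph{The extents in steps 1--3 are nonnegative.} The extent of an OR or seeding reaction is the concentration of its waste. For each gate $G$,
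\begin{equation}\label{eq:balance}
(\text{total extent of the reactions that make }G)=z_G+(\text{amount of }G\text{ used by later reactions}).
\end{equation}
The claim for AND gates follows by induction from the last gate to the first.

\emph{The seeds are small.} An AND gate satisfies $z_G=\kappa z_Pz_{P'}\le\min(z_P,z_{P'})$. An OR gate satisfies $z_G\le z_W+z_{W'}$ by~\eqref{eq:balance}, so
\[
z_G^2\le z_Gz_W+z_Gz_{W'}=\kappa(z_P^2+z_{P'}^2)\le\max(z_P,z_{P'})^2 .
\]
Put $\gamma=z_{G_0}$ and $T=\{j\mid x_j\ge\gamma\}$. By induction, every gate of $\mathcal C$ with concentration at least $\gamma$ is true on $T$. In particular $\EX_A(T)=1$. Lemma~\ref{lem:est}.1 now gives
\[
z_{G_d}\le\gamma^{2^d}\le\gamma^{nD}\le x_j\qquad\text{for all }j .
\]
Since $x_jz_{W_j}=\kappa z_{G_d}^2$, we obtain
\begin{equation}\label{eq:seed}
z_{W_j}\le\kappa z_{G_d}\le\kappa x_j .
\end{equation}

\emph{The circuit borrows little.} We claim that each reaction in steps 1--3 has extent $\lambda\le\eta z_P$ for every species $P$ on its left side. For seeding this follows from~\eqref{eq:seed}. Proceed backwards through the gates. If the claim holds for all reactions that use $G$, then they use at most $2N\eta z_G\le z_G$ of it. By~\eqref{eq:balance}, each reaction that makes $G$ has $\lambda\le2z_G$. For an AND gate this gives
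\[
\lambda\le2\kappa z_Pz_{P'}\le\eta\min(z_P,z_{P'}).
\]
For a reaction $2P\rl G+W$ we have $\lambda=z_W$, so
\[
\lambda^2\le2z_Gz_W=2\kappa z_P^2=\eta^2z_P^2 .
\]
This proves the claim.

\emph{The mass balance is nearly exact.} Apply to $z-z(0)$ the linear map that sends $C_y$ to $y$, and gates and wastes to $0$. Assembly contributes $0$, and exchange contributes an element of $\ker A$. Hence $A(x+\delta)=Au$, where
\[
\delta_j=\sum_{\text{assembled }C_y}y_jz_{C_y}+(\text{amount of }X_j\text{ used in steps 1 and 2})-z_{W_j}.
\]
An assembled species has $|y|\ge2$, so $y_jz_{C_y}\le|y|\kappa^{|y|-1}x_j\le2\kappa x_j$. Together with the claim and~\eqref{eq:seed}, this shows that each of the $N$ reversible pairs contributes at most $2\eta x_j$ to $|\delta_j|$. Thus $|\delta_j|\le2N\eta x_j\le x_j/4$. We can therefore write $x+\delta=xe^c$ with $\|c\|\le4N\eta$. By Lemma~\ref{lem:est}.2,
\[
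\|\log x-\log\hat p(u)\|\le4N\eta(nD+1)\le\varepsilon ,
\]
as required.\qed
\end{proof}

We next show that every weakly reversible estimator contains a test for existence.

\begin{theorem}[The scheme has optimal size up to a polynomial]\label{thm:lower}
If $A$ has a weakly reversible molecular estimator of size $s$, with any finite error, then
\[
\mon(A)\le s^3+(s+1)n .
\]
Consequently, for a smallest circuit $\mathcal C$, the system $\mathcal S(A,\mathcal C,\kappa)$ has size $O(s^3+n^2\log2D)$.
\end{theorem}
\begin{proof}
For $T\subseteq[n]$ put $\Sigma(T)=\cl\big(\bigcup_{j\in T}\supp Ee_j\big)$. Restrict the system to $\Sigma([n])$. We claim that, for nonempty $T$,
\begin{equation}\label{eq:test}
\EX_A(T)=1\iff O\subseteq\Sigma(T).
\end{equation}
Let $u$ be uniform on $T$. If $\EX_A(T)=1$ then $u$ is admissible, so the outputs have positive limits. By~\eqref{eq:volpert}, they lie in $\Sigma(T)$.

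Conversely, suppose that $O\subseteq\Sigma(T)$. Let $v$ be the state at some small positive time of the solution that starts at $Eu$. Then $v\ge0$, $v\in Eu+H$, and $v$ is positive on $O$. For integers $\nu\ge2$ put
\[
u^\nu=\Big(1-\frac1\nu\Big)u+\frac{\one}{\nu n},\qquad
v^\nu=\Big(1-\frac1\nu\Big)v+\frac{E\one}{\nu n}\ \in\ Eu^\nu+H .
\]
Each $u^\nu$ is positive, hence admissible. The solution from $Eu^\nu$ is positive for $t>0$, and it converges to a steady state $z^\nu\in v^\nu+H$. By Theorem~\ref{thm:pers}.1, $z^\nu$ is positive.

The vectors $v^\nu$ are bounded, and they are bounded away from $0$ on $O$. By Lemma~\ref{lem:steady}, the vectors $z^\nu|_O$ stay in a compact subset of $\R^O_{>0}$. Since $\rho$ is continuous and positive, and the error is finite, all coordinates of $\hat p(u^\nu)$ are bounded away from $0$. But an obstruction $\phi$ for $T$ would satisfy
\[
\phi\cdot\hat p(u^\nu)=\phi\cdot u^\nu\to0 .
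\]
So there is no obstruction, and~\eqref{eq:test} is proved.

It remains to compute the right side of~\eqref{eq:test} by a monotone circuit. The initial presence of each species is an OR of inputs. The closure is reached in $|S|$ rounds. In each round, a reaction is enabled if all its reactants are present, and a species is present if it was present before or is a product of an enabled reaction. A round costs at most $2|S||\mathcal R|$ gates, so all rounds cost at most $2|S|^2|\mathcal R|\le s^3$. The initial ORs and the final AND over $O$ cost at most $sn$. Another $n$ gates reject the empty set.\qed
\end{proof}

Theorems~\ref{thm:mon}, \ref{thm:upper} and~\ref{thm:lower} now give the classification. In its upper bounds the estimator is bimolecular and detailed balanced, with any prescribed positive error. Its lower bounds hold for all weakly reversible molecular estimators with finite error.

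\begin{theorem}[Size of reversible estimators for hierarchical models]\label{thm:hier}
\begin{enumerate}
\item The model of no three-way interaction has such estimators of size polynomial in $r$ on $r\times r\times2$ tables. It needs size $2^{\Omega(r^{1/4})}$ on $r\times r\times3$ tables.
\item A fixed hierarchical model with $r$ states per variable has such estimators of size polynomial in $r$ if it is decomposable. Otherwise it needs size $2^{\Omega(r^{1/4})}$.
\item For even $V\ge6$, some graphical model on $V$ binary variables needs size $2^{\Omega(2^{V/8})}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:irr}
Weak reversibility cannot be dropped. The following network is taken from Virinchi, Behera and Gopalkrishnan~\cite{VBG}, whose argument extends from positive to admissible data. Without changing $L$, take $A=(a_{ij})$ to have independent rows and positive entries. For each column $a_j$, use the reactions
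\[
X_j\to X_j+\sum_ia_{ij}\theta_i,\qquad\sum_ia_{ij}\theta_i\to0
\]
with rate $1$, adding the rates of repeated reactions. Start from $x=u$ and $\theta=0$. Then $\theta>0$ for $t>0$, and $\dot\theta=A(u-p)$, where $p_j=\theta^{a_j}$. The function $\sum_j(p_j-\hat p_j(u)\log p_j)$ is strictly convex in $\log\theta$ and has compact sublevel sets. Its time derivative is $-\sum_i\dot\theta_i^2/\theta_i$. By LaSalle's principle, $\theta$ converges to the minimizer, where $p=\hat p(u)$. This is a molecular estimator with error $0$ and size at most $4n$.
\end{remark}

The networks of~\cite{G,HARY} are designed to turn the data into the exact answer, in the same species. Our last theorem shows that auxiliary species cannot in general make such networks small, even when $\mon(A)$ is small.

\begin{theorem}[Exactness can cost exponentially more]\label{thm:exact}
Let $n=4k$ with $k\ge2$, and let $A=(j^i)$ with $0\le i\le2k-2$ and $j\in[n]$.
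\begin{enumerate}
\item For a suitable circuit $\mathcal C$, the system $\mathcal S(A,\mathcal C,\kappa)$ has size $O(n^4\log n)$.
\item Consider a detailed balanced system with species $X_1,\dots,X_n$ and any auxiliary species, the latter started at concentrations independent of the data. If $x(0)=u$ implies $x(t)\to\hat p(u)$ for every admissible $u$, then the system has at least $3^{n/4}$ reactions.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Place the cells in order on a cycle of length $n$. By Gale's evenness condition for cyclic polytopes~\cite{Zie}, $T$ has an obstruction iff it can be covered by $k-1$ edges of the cycle. The cycle is bipartite. So by K\H onig's theorem, $\EX_A(T)=1$ iff $T$ contains $k$ pairwise nonadjacent cells.

On a path, let $F(i,t)$ say that $T$ contains $t$ pairwise nonadjacent cells among the first $i$. Then
\[
F(i,t)=F(i-1,t)\vee\big([i\in T]\wedge F(i-2,t-1)\big).
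\]
Applying this to the two paths that omit cell $1$ and cell $n$ gives $\mon(A)=O(n^2)$. Also $\log D=O(n^2\log n)$, so Theorem~\ref{thm:upper} gives the size.

2. Restrict the system to the closure of the set consisting of all $X_j$ and the auxiliary species that are initially present. Let $p,p'\in\mathcal M$ be rational, so that $\hat p(p)=p$ and $\hat p(p')=p'$. By~\eqref{eq:volpert} and Theorem~\ref{thm:pers}.2, the corresponding solutions converge to points of detailed balance $(p,w)$ and $(p',w')$. Both have the same auxiliary initial condition, so $(0,w-w')\in H$. By detailed balance, $(\log p-\log p',\log w-\log w')$ is orthogonal to $H$. Hence
\[
(w-w')\cdot(\log w-\log w')=0,
\]
which forces $w=w'$. So $(\log p-\log p',0)$ is orthogonal to $H$.

Rational points are dense in $\mathcal M$, so this holds for all $p,p'\in\mathcal M$. The span of the differences $\log p-\log p'$ contains each tangent hyperplane $\{\phi\in L\mid p\cdot\phi=0\}$ of $\log\mathcal M$. Distinct points of $\mathcal M$ give distinct hyperplanes, by Theorem~\ref{thm:birch}. So the span is $L$. It follows that every reaction changes the species $X_j$ by a vector $b\in\ker A$.

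Now split $[n]$ into $k$ consecutive blocks of four. Form $T$ by choosing one of the first three cells of each block. Each of these $3^k$ sets has $\EX_A(T)=1$. So from the uniform data on $T$, the system must produce species $X_j$ with $j\notin T$. In forming the closure, consider the first reaction that does so. Its vector $b$ satisfies $b^+\ne0$ and $\supp b^-\subseteq T$.

If $\supp b^-$ had fewer than $k$ elements, then $\phi_j=\prod_{i\in\supp b^-}(j-i)^2$ would define an element of $L$ with $\phi\cdot b>0$. This is impossible, so $\supp b^-=T$. Different sets $T$ therefore need different reactions.\qed
\end{proof}

\section{Related Work and Conclusions}
The closest earlier work is that of Henriksson et al.~\cite{HARY}. They allow any finite spanning set of the kernel in the construction of~\cite{G}, and prove global stability when it is a Markov basis. Their networks are exact and have no auxiliary species. On the models of Theorem~\ref{thm:exact}, every network of that kind which is correct on all admissible data is exponentially large. Our scheme has polynomial size on these models, at the cost of an arbitrarily small relative error. Theorem~\ref{thm:lower} shows that no other weakly reversible design improves on it by more than a polynomial, on any model.

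Virinchi et al.~\cite{VBG} implement information projections and the EM algorithm by reaction networks. Their network in Remark~\ref{rem:irr} keeps making and destroying molecules at steady state. Together with Theorem~\ref{thm:hier}, it gives an exponential gap between irreversible and weakly reversible networks on a standard statistical task that both can perform.

The polyhedral description of when the estimate exists is developed by Eriksson et al.~\cite{EFRS} and by Fienberg and Rinaldo~\cite{FR}. Shiu and Sturmfels~\cite{SS} relate siphons to faces of the cone of conserved quantities. Linear programming decides $\EX_A$ in polynomial time. That monotone linear programs can be far more powerful than monotone circuits, with matching as an example, was shown by de Oliveira Oliveira and Pudl\'ak~\cite{OP}. Our lower bounds exploit the same gap. A weakly reversible network cannot drive a species to zero once it has made it, so its test for existence has to be a monotone one.

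Our results have three limitations. First, the lower bounds need the relative error to be bounded over all sample sizes. If the sample size is bounded in advance, adding a small enough trace of every species to the network of~\cite{G} suffices. Second, Definition~\ref{def:est} does not cover readouts that can be nonpositive on positive concentrations, such as the difference of two concentrations. We do not know whether these permit smaller reversible networks. Third, we prove convergence but give no rate. It would be interesting to know how the time taken by our scheme depends on the circuit $\mathcal C$.

\end{document}
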